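# The Exact Rate-Memory Tradeoff for Large-Library Caching with Coded Prefetching and Sublogarithmic Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cache network in which a server holding $N$ files serves $K$ users over a shared link. Its rate-memory tradeoff is known exactly for uncoded prefetching, and in general only within a factor of about 2. We allow every cache to be an arbitrary function of the whole library, and restrict instead the amount of data that is read during delivery. The server and the users may precompute tables of $O(N)$ file-sized words. For each demand they read $o(\log N)$ words, at addresses determined by the demand. Within this class, we characterize the minimum average rate and the minimum peak rate as $N\to\infty$, for every fixed $K$ and every cache size. Both equal the rate achieved with uncoded prefetching. The converse is uniform in the file size. When the file size is fixed and the server reads a bounded number of words, it holds with no restriction on the users. The proof shows that one scheme can serve requests from many nearly independent libraries at once, so that an entire library can play the role of a single file. The tradeoff without any access restriction remains open.

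## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen [1], uses the content of local caches to serve different requests with one transmission. With $K$ users, $N$ files, and caches of $M$ files, their scheme achieves the rate $\frac{K-t}{t+1}$ at every integer $t=KM/N$. Its prefetching is uncoded, meaning that each cache holds plain bits of the files.

Wan, Tuninetti, and Piantanida [2] proved that this peak rate is optimal for uncoded prefetching when $N\ge K$. Yu, Maddah-Ali, and Avestimehr [3] determined the peak and average rates for uncoded prefetching for all parameters, and left the case of coded prefetching open.

Coding across files lowers the rate for small libraries [5]–[7], so the basic question is whether such a gain survives in a large library. Tian [8] solved the two-user case. The converse bounds of [4] show that no gain survives when $t\le1$ or $t\ge\lceil (K-3)/2\rceil$, which covers $K\le5$. For other parameters they leave a gap of up to a factor of 2.

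The difficulty comes from coding across files. Converse proofs typically reveal the files one at a time. An uncoded cache loses a proportional share of its entropy with each revealed file. A coded cache can keep all of its entropy until most of the library is known.

In this paper, we close the gap for schemes whose delivery phase reads little data. We assume no linearity. Every cached bit and every transmitted bit may depend on all $N$ files, since unlimited preprocessing is allowed. Our contributions are as follows.

- For schemes with linear-size tables and $o(\log N)$ nonadaptive reads per demand, we determine the average and peak rates as $N\to\infty$, for every $K$ and every cache size.
- For fixed file size, we prove the same converse assuming only that the server reads a bounded number of words from a linear-size table.
- We give a reduction that turns each such scheme into one that caches its files separately, with asymptotically the same rate and memory fraction.

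The reduction draws on cell sampling from data structure lower bounds [9], [10], the pinning lemma [11], [12], and conditionally independent copies as used in [13]. The final entropy inequality is adapted from the argument behind Theorem 4 of [4], which is the closest earlier work. The new step is the reduction, which makes that inequality tight for every $K$ and $t$ in our setting.

Section II defines the problem, and Section III states the results. Section IV gives the reduction, and Section V proves the converse. Section VI treats decentralized prefetching.

## II. System Model and Problem Definition

### A. System Model

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. The library $W=(W_1,\dots,W_N)$ consists of independent, uniformly random files of $F$ bits.

In the placement phase, user $k\in[K]$ stores an arbitrary function $Z_k=Z_k(W)$ of at most $MF$ bits. We let $t=KM/N\in[0,K]$.

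In the delivery phase, a demand $\boldsymbol d\in[N]^K$ is announced. The server broadcasts a message $X_{\boldsymbol d}$ of $R(\boldsymbol d)F$ bits, which is a function of $W$. User $k$ then estimates $W_{d_k}$ from $X_{\boldsymbol d}$ and $Z_k$.

A *word* is a string of $F$ bits.

**Definition 1.** Let $S\ge1$, and let $D\ge1$ be an integer. A scheme has *$(S,D)$-access* if it can be implemented as follows.

1. The server holds a table of words that is a function of $W$. Each user $k$ holds a table of words that is a function of $Z_k$. Together the tables have at most $SN$ words, indexed by a set $\mathcal C$ of addresses.
2. Each demand $\boldsymbol d$ determines a set $Q(\boldsymbol d)\subseteq\mathcal C$ of at most $D$ addresses.
3. Given $\boldsymbol d$, the message is a function of the server's words in $Q(\boldsymbol d)$. Each user's estimate is a function of the message and of that user's words in $Q(\boldsymbol d)$.

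The scheme has *$(S,D)$-access at the server* if these conditions are imposed only on the server's table and the message, with arbitrary decoders.

All of these functions may be nonlinear. The users' tables are not charged to the memory $M$; only $Z_k$ is.

### B. Problem Definition

Unless stated otherwise, $\mathbb E$ denotes expectation over a uniform $\boldsymbol d\in[N]^K$. The average rate of a scheme is $\bar R=\mathbb E[R(\boldsymbol d)]$, and its peak rate is $\max_{\boldsymbol d}R(\boldsymbol d)$. Let $\epsilon(\boldsymbol d)$ be the probability that some user decodes incorrectly. The scheme has error at most $\epsilon$ if $\mathbb E[\epsilon(\boldsymbol d)]\le\epsilon$.

Following [3], we define
$$R^*_{S,D}=\sup_{\epsilon>0}\ \limsup_{F\to\infty}\ \min\bar R,$$
where the minimum is over schemes with $(S,D)$-access and error at most $\epsilon$. We define $R^*_{S,D,\mathrm{peak}}$ in the same way from the peak rate.

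Let $R_{\mathrm u}(t)$ be the lower convex envelope of the points $\left(t,\frac{K-t}{t+1}\right)$ for $t=0,\dots,K$. Equivalently,
$$R_{\mathrm u}(t)=\max_{a\in[K]}\left\{\frac{2K-a+1}{a+1}-\frac{K(K+1)}{a(a+1)}\cdot\frac MN\right\}.\tag{1}$$
The $a$th line passes through the points at $t=a-1$ and $t=a$.

## III. Main Results

**Theorem 1.** For every $K$ and $\eta\in(0,1]$ there is an $N_0=N_0(K,\eta)$ with the following property. Suppose that $N\ge N_0$ and
$$D\log\left\lceil\frac{10KS}{\eta}\right\rceil\le\frac{\log N}{16}.\tag{2}$$
Then, for all $F$ and $M$, every scheme with $(S,D)$-access and error at most $\epsilon$ satisfies
$$\bar R\ \ge\ R_{\mathrm u}(t)-\eta-3K^2\sqrt\epsilon.\tag{3}$$

The scheme of [1] has $(K+1,K(K+1))$-access. Each of the $K+1$ parties keeps one word per file and reads only the words of the requested files. Its peak rate tends to at most $R_{\mathrm u}(t)$ as $F\to\infty$. Theorem 1 therefore gives the exact tradeoff.

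**Corollary 1.** Fix $K$. Let $S\ge K+1$ and $D\ge K(K+1)$ be functions of $N$ with $D\log S=o(\log N)$. Then, uniformly in $t\in[0,K]$,
$$\lim_{N\to\infty}R^*_{S,D}=\lim_{N\to\infty}R^*_{S,D,\mathrm{peak}}=R_{\mathrm u}(t).$$

*Remark 1.* For $K=30$, $t=5$, and $N\to\infty$, the better of the converse bounds in Theorems 2 and 4 of [4] is about $2.87$. Those bounds apply to unrestricted schemes. Under the access condition of Corollary 1, the optimum is $25/6\approx4.17$.

*Remark 2.* Theorem 1 is also a complexity lower bound. For fixed $K$, consider schemes with linear-size tables, nonadaptive reads, and vanishing error. To improve on $R_{\mathrm u}$ by a fixed amount, they must read $\Omega(\log N)$ words for some demand.

When the library is also large relative to the file size, the restriction on the users can be dropped.

**Theorem 2.** For all $K,F,S,D$ and $\eta>0$ there is an $N_1=N_1(K,F,S,D,\eta)$ such that the following holds. If $N\ge N_1$, then for every $M$, every scheme with $(S,D)$-access at the server and error at most $\epsilon$ satisfies (3).

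*Remark 3.* Theorem 2 covers arbitrary caches and decoders whenever each message involves a bounded number of files, requested or not. It also covers servers that store an arbitrarily coded version of the library of linear size. Unlike $N_0$, the threshold $N_1$ depends on $F$, and our proof makes it very large.

We prove Theorem 1 in Sections IV and V, and Theorem 2 in Appendix D.

## IV. Removing the Coding Across Files

### A. Motivating Example

Let $K=2$, and regard each file as one symbol of a large field. Split the space of libraries into a direct sum of two subspaces of dimension $N/2$, and write $W=\alpha+\beta$ accordingly. User 1 caches $\alpha$ and user 2 caches $\beta$, so $M=N/2$.

For the demand $(i,j)$, the server sends $X=\beta_i+\alpha_j$. The users decode by computing
$$W_i=X-\alpha_j+\alpha_i,\qquad W_j=X-\beta_i+\beta_j.$$
This scheme has $(4,6)$-access. For generic subspaces, however, $X$ depends on every file. Moreover, either cache together with any $N/2$ files determines the whole library. A converse that reveals files therefore loses track of the memory constraint.

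Now take two independent libraries $W$ and $W'$, and let each user cache both by the same rule. The mixed message $\beta_i+\alpha'_j$ delivers $W_i$ to user 1 and $W'_j$ to user 2. Hence $N$ mixed messages deliver all of $W$ to user 1 and all of $W'$ to user 2.

Viewing $W$ and $W'$ as two large files, we obtain a scheme with the original rate and memory fraction in which the files are cached separately. We now show that such mixing is possible without any algebraic structure.

### B. General Construction

We first isolate the form of scheme that the construction needs.

**Definition 2.** A *record scheme* for the caches $Z_1,\dots,Z_K$ consists of the following.

1. A function $B_0$ of $W$.
2. Records $A_1,\dots,A_N$, each a function of $W$ of at most $b$ bits. Record $A_j$ contains $W_j$. For each $k$ it also contains a part $A_{k,j}$ that is a function of $(Z_k,B_0)$.
3. Integer weights $0\le\omega(\boldsymbol d)\le\Lambda$, where $\Lambda\ge1$.
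4. For each $\boldsymbol d$ of positive weight, a message $f_{\boldsymbol d}(B_0,A_{d_1},\dots,A_{d_K})$. The function $f_{\boldsymbol d}$ is defined on all arguments and takes at most $2^{\rho(\boldsymbol d)F}$ values.
5. For each such $\boldsymbol d$ and each $k$, a decoder that estimates $W_{d_k}$ from the message, $B_0$, and $A_{k,d_1},\dots,A_{k,d_K}$. Its error probability is at most $e(\boldsymbol d)$.

We measure how evenly the weights cover the library by
$$\omega_k(j)=\mathbb E[\omega(\boldsymbol d)\mid d_k=j],\qquad \delta=\max_k\frac1N\sum_{j=1}^N|\omega_k(j)-1|.$$

For random variables $U_1,\dots,U_K$ and $G$, let
$$\operatorname{TC}(U_1,\dots,U_K\mid G)=\sum_{k=1}^KH(U_k\mid G)-H(U_1,\dots,U_K\mid G).$$
This is the expected divergence between their conditional joint law and the product of its marginals.

The first lemma is a form of the pinning lemma [11], [12]. It says that revealing a few records makes the records of a random demand nearly independent.

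**Lemma 1.** Let $A_1,\dots,A_N$ each take at most $2^b$ values, and let $G_1,\dots,G_s$ be discrete random variables. There is a set $\mathcal J\subseteq[N]$ with $|\mathcal J|\le\sqrt N$ such that
$$\sum_{l=1}^s\mathbb E\big[\operatorname{TC}(A_{d_1},\dots,A_{d_K}\mid G_l,A_{\mathcal J})\big]\le\frac{sK^2b}{\sqrt N}.$$

The second lemma restores the remaining dependence by reordering independent samples.

**Lemma 2.** Let $P$ be a distribution on a finite set $\mathcal A^K$ with marginals $P_1,\dots,P_K$, and let $I=\sum_kH(P_k)-H(P)$. Consider $K$ independent sequences $a^1,\dots,a^K$ of length $\ell$, where $a^k$ is i.i.d. with law $P_k$. There are permutations $\tau_1,\dots,\tau_K$ of $[\ell]$, which are functions of these sequences, such that as $\ell\to\infty$:

1. $H(\tau_1,\dots,\tau_K)\le\ell(I+o(1))$;
2. the empirical distribution of the tuples $(a^1_{\tau_1(s)},\dots,a^K_{\tau_K(s)})$, $s\in[\ell]$, converges to $P$ in probability.

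These lemmas are proved in Appendices A and B.

**New files and caches.** Fix a record scheme. Apply Lemma 1 with $s=1$ and $G_1=B_0$, and set
$$B=(B_0,A_{\mathcal J}),\qquad I(\boldsymbol d)=\operatorname{TC}(A_{d_1},\dots,A_{d_K}\mid B).$$
Then
$$H(B)\le H(B_0)+b\sqrt N,\qquad \mathbb E[I(\boldsymbol d)]\le\frac{K^2b}{\sqrt N}.\tag{4}$$

Let $n=\ell N^{K-1}$. Draw $B$ from its distribution. Then draw $Kn$ libraries independently from the conditional law of $W$ given $B$. All of them have the same value of $B$, and hence of $B_0$.

Group these libraries into *superfiles* $V_1,\dots,V_K$ of $n$ libraries each. User $k$ applies its original caching function to every library separately. Call the result $\tilde Z_k$.

**Proposition 1.** For every permutation $\sigma$ of $[K]$ there is a function $T^\sigma$ of $(B,V_1,\dots,V_K)$ such that
$$H(T^\sigma\mid B)\le nNF\left(\mathbb E[\omega\rho]+\frac{\Lambda K^2b}{F\sqrt N}+o(1)\right)\tag{5}$$
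and, for every $k$,
$$H(V_{\sigma(k)}\mid T^\sigma,\tilde Z_k,B)\le nNF\left(\delta+3\,\mathbb E[\omega\sqrt e\,]+o(1)\right).\tag{6}$$
Here $o(1)$ tends to zero as $\ell\to\infty$, with the record scheme fixed.

*Proof.* Divide each superfile into $N^{K-1}$ batches of $\ell$ libraries. Form a list in which each demand $\boldsymbol d$ appears $\omega(\boldsymbol d)$ times.

For each $k$ and $j$, exactly $N^{K-1}\omega_k(j)$ entries have $d_k=j$. Assign these entries to the batches of $V_{\sigma(k)}$ in cyclic order. Every entry thus receives one batch for each user. The fraction of batches of $V_{\sigma(k)}$ that receive no entry with $d_k=j$ is $\max\{0,1-\omega_k(j)\}$.

*Encoding.* Consider an entry with demand $\boldsymbol d$. For each $k$, take the record $A_{d_k}$ of every library in the batch assigned for user $k$. These $K$ sequences come from different superfiles. Given $B$, they therefore satisfy the hypothesis of Lemma 2, where $P$ is the conditional law of $(A_{d_1},\dots,A_{d_K})$ in a single library.

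The server sends the permutations of Lemma 2 and the value of $f_{\boldsymbol d}$ on each of the $\ell$ aligned tuples. Given $B$, this has entropy at most $\ell(\rho(\boldsymbol d)F+I(\boldsymbol d)+o(1))$. The error term is uniform because there are finitely many demands and values of $B$.

Let $T^\sigma$ collect these transmissions over all entries. Since $\ell N^K=nN$, summing and using (4) gives (5).

*Decoding.* From $\tilde Z_k$ and $B$, user $k$ can compute its part of every record of every library. It receives the permutations, so it can run its decoder on each aligned tuple.

Given $B$, whether this decoder recovers the file in the $k$th record depends only on the tuple. The empirical law of the tuples converges to $P$. Hence the expected fraction of errors among the $\ell$ files is at most $e(\boldsymbol d)+o(1)$.

The binary entropy of $x$ is at most $2\sqrt x$. By Fano's inequality, a file estimated with error probability $x$ thus has conditional entropy at most $3F\sqrt x$. By concavity, the $\ell$ files of this entry have total conditional entropy at most $3\ell F(\sqrt{e(\boldsymbol d)}+o(1))$.

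At most $nN\delta$ files in $V_{\sigma(k)}$ are served by no entry, and each contributes at most $F$ bits. Subadditivity gives (6). ∎

## V. Converse

The superfiles are cached separately, so the following inequality applies to them. It adapts the argument behind Theorem 4 of [4], where the lines in (1) also appear. We include its short proof.

**Lemma 3.** Let $T_1,\dots,T_K$ be functions of $(B,V_1,\dots,V_K)$. Suppose that, for all $1\le L\le k\le K$,
$$H(V_k\mid B)\le h,\qquad H(T_L\mid B)\le r,$$
$$H(V_{\le k}\mid\tilde Z_k,V_{>k},B)\ge k(h-m),$$
$$H(V_{k-L+1}\mid T_L,\tilde Z_k,B)\le u.$$
Then, for every $a\in[K]$,
$$r\ge\frac{2K-a+1}{a+1}\,h-\frac{K(K+1)}{a(a+1)}\,(m+u).\tag{7}$$

*Proof.* All entropies below are conditioned on $B$. Fix $k$, and apply the chain rule in the order $T_1,V_k,T_2,V_{k-1},\dots,T_k,V_1$. This gives
$$k(h-m)\le H(V_{\le k}\mid\tilde Z_k,V_{>k})\le ku+\sum_{L=1}^kH(T_L\mid T_{<L},V_{>k-L+1}).$$
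Sum over $k$, and collect the terms with the same value of $i=k-L+1$. For fixed $i$, the index $L$ runs from $1$ to $K-i+1$. Therefore
$$\frac{K(K+1)}2(h-m-u)\le\sum_{i=1}^KH(T_1,\dots,T_{K-i+1}\mid V_{>i}).$$

The $i$th term is at most $ih$, because the messages are functions of the superfiles. It is also at most $(K-i+1)r$. Use the first bound for $i\le K-a$ and the second for $i>K-a$:
$$\frac{K(K+1)}2(h-m-u)\le\frac{(K-a)(K-a+1)}2\,h+\frac{a(a+1)}2\,r.$$
This is (7), since $K(K+1)-(K-a)(K-a+1)=a(2K-a+1)$. ∎

**Proposition 2.** Every record scheme satisfies
$$\mathbb E[\omega\rho]\ge R_{\mathrm u}(t)-\frac{KH(B_0)}{NF}-\frac{2\Lambda K^2b}{F\sqrt N}-K^2\left(\delta+3\,\mathbb E[\omega\sqrt e\,]\right).\tag{8}$$

*Proof.* Use the construction of Section IV. Since $B$ is a function of $W$, each superfile has conditional entropy $h=n(NF-H(B))$ given $B$.

The libraries are conditionally independent and are cached separately. Hence the third hypothesis of Lemma 3 holds with $m=nMF$. Let $T_L=T^\sigma$ for the cyclic shift $\sigma(k)\equiv k-L+1\pmod K$, and take $r$ and $u$ from (5) and (6).

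Divide (7) by $nNF$ and let $\ell\to\infty$. The two coefficients in (7) are at most $K$ and $K^2$, respectively. Bounding $H(B)$ by (4) and maximizing over $a$ as in (1) gives (8). ∎

*Remark 4.* Suppose that the words read are determined by the individual requests. That is, $Q(\boldsymbol d)\subseteq\mathcal C_{d_1}\cup\dots\cup\mathcal C_{d_K}$ for sets $\mathcal C_j$ of at most $D'$ addresses. Let $A_j$ consist of $W_j$ and the words in $\mathcal C_j$. Taking $\omega\equiv1$ and $B_0$ constant in (8) gives
$$\bar R\ge R_{\mathrm u}(t)-\frac{2K^2(D'+1)}{\sqrt N}-3K^2\sqrt\epsilon.$$
For such schemes, the converse allows $o(\sqrt N)$ reads and tables of any size.

In general, $Q(\boldsymbol d)$ may depend arbitrarily on the whole demand. The next lemma, proved in Appendix C, finds a representative family of demands whose reads lie in a small common set and in sets attached to the individual requests.

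**Lemma 4.** Let $Q(\boldsymbol d)\subseteq\mathcal C$ have size at most $D$ for every $\boldsymbol d$. Let $g_1,g_2:[N]^K\to[0,1]$, let $1/\theta$ be a positive integer, and let $\xi\in(0,1]$. There are sets $\mathcal C_0,\mathcal C_1,\dots,\mathcal C_N\subseteq\mathcal C$ and integer weights $0\le\omega(\boldsymbol d)\le\theta^{-D}$ such that:

1. $|\mathcal C_0|\le5\theta|\mathcal C|$, and $|\mathcal C_j|\le KD^2\theta^{-D}\xi^{-2}$ for $j\in[N]$;
2. $Q(\boldsymbol d)\subseteq\mathcal C_0\cup\mathcal C_{d_1}\cup\dots\cup\mathcal C_{d_K}$ whenever $\omega(\boldsymbol d)>0$;
3. $\delta\le5K\xi$, and $\mathbb E[\omega g_i]\le\mathbb E[g_i]+5\xi$ for $i=1,2$.

*Proof of Theorem 1.* The message depends on at most $D$ words. It therefore takes at most $2^{\rho(\boldsymbol d)F}$ values, where $\rho(\boldsymbol d)=\min\{R(\boldsymbol d),D\}$. Apply Lemma 4 with
$$g_1=\frac{\rho(\boldsymbol d)}D,\qquad g_2=\sqrt{\epsilon(\boldsymbol d)},\qquad \frac1\theta=\left\lceil\frac{10KS}\eta\right\rceil,\qquad \xi=N^{-1/8}.$$
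By (2), we have $\Lambda=\theta^{-D}\le N^{1/16}$ and $D\le\log N$.

Let $B_0$ consist of the words in $\mathcal C_0$. Let $A_j$ consist of $W_j$ and the words in $\mathcal C_j$. Let $A_{k,j}$ be those words of $\mathcal C_j$ that belong to the table of user $k$.

Consider a demand of positive weight. For each address in $Q(\boldsymbol d)$, fix one of $B_0,A_{d_1},\dots,A_{d_K}$ that contains it, and read the word from there. The original encoder and decoders then form a record scheme with $e(\boldsymbol d)=\epsilon(\boldsymbol d)$. Its parameters satisfy
$$H(B_0)\le5\theta SNF,\qquad b\le2KD^2N^{5/16}F,\qquad \delta\le5K\xi,$$
$$\mathbb E[\omega\rho]\le\bar R+5D\xi,\qquad \mathbb E[\omega\sqrt e\,]\le\sqrt\epsilon+5\xi.$$

Substituting into (8) gives
$$\bar R\ge R_{\mathrm u}(t)-3K^2\sqrt\epsilon-5K\theta S-\left(5D+4K^3D^2+5K^3+15K^2\right)N^{-1/8}.$$
We have $5K\theta S\le\eta/2$. Since $D\le\log N$, the last term is at most $\eta/2$ once $N$ exceeds a threshold depending only on $K$ and $\eta$. ∎

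## VI. Extension to the Decentralized Setting

In decentralized caching [15], [3], the users choose their caching functions at random, independently of each other and of the files. The choices are known during delivery. We allow arbitrary coded caching functions, and we average the rate and the error over these choices.

**Corollary 2.** Under the conditions of Theorem 1, inequality (3) holds for every decentralized scheme whose realizations all have $(S,D)$-access.

*Proof.* Apply Theorem 1 to each realization, take the expectation, and use the concavity of the square root. ∎

The decentralized scheme of [3] has $(K+1,K(K+1))$-access. For $t>0$ its rate is at most $\frac{N-M}M=\frac{K-t}t$. By convexity, $R_{\mathrm u}(t)\ge\frac{K-t}{t+1}$.

Thus, under the access condition of Corollary 1 and as $N\to\infty$, uniformly random uncoded prefetching is within a factor $1+1/t$ of every centralized or decentralized scheme. If $K$ then grows with $M/N>0$ fixed, both optimal rates tend to $\frac{N-M}M$.

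## VII. Concluding Remarks

We showed that coded prefetching gives no gain in a large library when delivery reads a sublogarithmic number of words from linear-size tables. The proof removes coding across files by making whole libraries the units of demand.

We have not solved the unrestricted problem. Theorem 1 does not cover addresses that depend on the data, or schemes that collect small pieces from many words. The logarithmic limit comes from the factor $\theta^{-D}$ in Lemma 4, and Remark 4 shows that the rest of the argument tolerates much more. It remains open whether a scheme that processes the whole library for every demand can achieve a rate below $R_{\mathrm u}$ as $N\to\infty$.

## Appendix A: Proof of Lemma 1

Let $J_0,J_1,\dots$ be independent uniform indices in $[N]$. For fixed $l$, define
$$H_T=\mathbb E_J\big[H(A_{J_0}\mid G_l,A_{J_1},\dots,A_{J_T})\big].$$
This sequence is nonincreasing and lies in $[0,b]$.

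Take $\mathcal J=\{J_1,\dots,J_T\}$. By the chain rule, the $l$th term in the lemma has expectation $\sum_{i=0}^{K-1}(H_T-H_{T+i})$ over the indices. Summing over $0\le T<\lceil\sqrt N\rceil$ telescopes to at most $\sum_{i=0}^{K-1}ib\le K^2b$.

Now sum over $l$. Some $T<\sqrt N$ and some outcome of the indices give a total of at most $sK^2b/\sqrt N$. ∎

## Appendix B: Proof of Lemma 2

Call the sequences *typical* if, for each $k$, every symbol frequency in $a^k$ is within $\ell^{-1/3}$ of its probability under $P_k$. This event has probability tending to one.

Let $p_0$ be the smallest positive marginal probability, and let $\zeta=\ell^{-1/3}/p_0$. For large $\ell$, typical sequences contain enough symbols to form $\lfloor(1-\zeta)\ell P(x)\rfloor$ copies of every tuple $x\in\mathcal A^K$. Match the remaining symbols arbitrarily. This gives a joint type $P'$ whose marginals $P'_k$ are the types of the sequences. Moreover, $P'\to P$ uniformly over typical inputs.

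The number of length-$\ell$ sequences of type $P'$ over an alphabet $\mathcal X$ lies between $(\ell+1)^{-|\mathcal X|}2^{\ell H(P')}$ and $2^{\ell H(P')}$ [14]. Independent uniform permutations therefore produce the joint type $P'$ with probability at least
$$(\ell+1)^{-|\mathcal A|^K}\,2^{\ell\left(H(P')-\sum_kH(P'_k)\right)}\ge q_\ell,$$
where $q_\ell=2^{-\ell(I+o(1))}$ does not depend on the typical input.

Draw a list of $\lceil\ell^2/q_\ell\rceil$ independent tuples of permutations. For a given typical input, the whole list fails with probability at most $\exp(-\ell^2)$. There are at most $|\mathcal A|^{K\ell}$ inputs, so for large $\ell$ some list works for all typical inputs.

Use the first successful entry of that list, and use its first entry on atypical inputs. The entropy of the choice is at most the logarithm of the list size. ∎

## Appendix C: Proof of Lemma 4

Let $\gamma=\xi^2\theta^D/D$, and define
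$$\mathcal C_j=\big\{c\in\mathcal C:\ \mathbb P\big(c\in Q(\boldsymbol d)\mid d_k=j\big)\ge\gamma\text{ for some }k\big\}.$$
For fixed $k$ and $j$, these probabilities sum to at most $D$. Hence $|\mathcal C_j|\le KD/\gamma$, as required.

Let $\mathcal L(\boldsymbol d)=Q(\boldsymbol d)\setminus\bigcup_k\mathcal C_{d_k}$. Put each address in $\mathcal C_0$ independently with probability $\theta$, and set
$$\omega(\boldsymbol d)=\theta^{-|\mathcal L(\boldsymbol d)|}\,\mathbf 1\{\mathcal L(\boldsymbol d)\subseteq\mathcal C_0\}.$$
These weights are integers in $[0,\theta^{-D}]$, and property 2 holds.

Over the choice of $\mathcal C_0$, each weight has mean one. The covariance of $\omega(\boldsymbol d)$ and $\omega(\boldsymbol d')$ is zero when $\mathcal L(\boldsymbol d)$ and $\mathcal L(\boldsymbol d')$ are disjoint. Otherwise it is at most $\theta^{-D}$.

Fix $k$ and $j$, and draw $\boldsymbol d,\boldsymbol d'$ independently and uniformly subject to $d_k=d'_k=j$. Each address in $\mathcal L(\boldsymbol d)$ lies outside $\mathcal C_j$, so it belongs to $Q(\boldsymbol d')$ with probability less than $\gamma$. The two sets therefore intersect with probability at most $D\gamma$.

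Consequently, for any $g:[N]^K\to[0,1]$, the quantity $\mathbb E[\omega g\mid d_k=j]$ has mean $\mathbb E[g\mid d_k=j]$ and variance at most $D\gamma\theta^{-D}=\xi^2$. Its expected absolute deviation is at most $\xi$.

It follows that the four nonnegative random variables
$$|\mathcal C_0|,\qquad \delta,\qquad \big|\mathbb E[(\omega-1)g_1]\big|,\qquad \big|\mathbb E[(\omega-1)g_2]\big|$$
have means at most $\theta|\mathcal C|$, $K\xi$, $\xi$, and $\xi$. By Markov's inequality, with positive probability none exceeds five times its bound. ∎

## Appendix D: Proof of Theorem 2

We replace the arbitrary decoders by decoders that use a bounded amount of information about each requested record.

Apply Lemma 4 to the server's table, with $\rho,g_1,g_2$ as in the proof of Theorem 1. This time $\theta$ and $\xi$ are constants, to be chosen below, and $\Lambda=\theta^{-D}$. Let $\Omega_0$ be the words in $\mathcal C_0$. Let $Y_j$ consist of $W_j$ and the words in $\mathcal C_j$, padded to a common length that is independent of $N$. For demands of positive weight, we can write
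$$X_{\boldsymbol d}=f_{\boldsymbol d}(\Omega_0,Y_{d_1},\dots,Y_{d_K}).$$

Apply Lemma 1 to $Y_1,\dots,Y_N$, with $G_k=(Z_k,\Omega_0)$ for $k\in[K]$. Set $B_0=(\Omega_0,Y_{\mathcal J})$ and
$$I_k(\boldsymbol d)=\operatorname{TC}(Y_{d_1},\dots,Y_{d_K}\mid Z_k,B_0).$$
Then $H(B_0)\le5\theta SNF+O(\sqrt N)$ and $\mathbb E[I_k(\boldsymbol d)]=O(N^{-1/2})$.

Fix $\nu>0$ and a finite $\nu$-net, in total variation, of the distributions on the alphabet of $Y_j$. Let $A_{k,j}$ be a point of the net nearest to the conditional law of $Y_j$ given $(Z_k,B_0)$. Define
$$A_j=(Y_j,A_{1,j},\dots,A_{K,j}).$$
The length $b$ of this record is independent of $N$.

For a demand $\boldsymbol d$, user $k$ forms the product distribution $\hat P=A_{k,d_1}\times\dots\times A_{k,d_K}$. It outputs the most likely value of $W_{d_k}$ given the message, computed as if $(Y_{d_1},\dots,Y_{d_K})$ had law $\hat P$. This decoder has the form required by Definition 2.

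To bound its error, fix $(Z_k,B_0)$. Let $\Delta$ be the total variation distance between $\hat P$ and the true conditional law. The original decoder is now a fixed function of the message, and the new decoder is optimal under $\hat P$. So the conditional error of the new decoder exceeds that of the original by at most $2\Delta$.

By Pinsker's inequality, the mean of $\Delta$ is at most $K\nu+\sqrt{I_k(\boldsymbol d)}$. We therefore have a record scheme with
$$e(\boldsymbol d)=\epsilon(\boldsymbol d)+2K\nu+2\sum_{k=1}^K\sqrt{I_k(\boldsymbol d)}.$$

Subadditivity and concavity of the square root give $\mathbb E[\omega\sqrt e\,]\le\sqrt\epsilon+5\xi+\Lambda\sqrt{2K\nu}+o(1)$ as $N\to\infty$. Proposition 2 now yields
$$\bar R\ge R_{\mathrm u}(t)-3K^2\sqrt\epsilon-5K\theta S-(5D+5K^3+15K^2)\xi-3K^2\Lambda\sqrt{2K\nu}-o(1).$$
The $o(1)$ term is uniform over the schemes considered. Choose $\theta$, then $\xi$ and $\nu$, and finally $N_1$, so that the last four terms total at most $\eta$. ∎

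## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, 2018.

[4] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.

[5] Z. Chen, P. Fan, and K. B. Letaief, "Fundamental limits of caching: Improved bounds for users with small buffers," *IET Commun.*, vol. 10, no. 17, 2016.

[6] C. Tian and J. Chen, "Caching and delivery via interference elimination," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, 2018.

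[7] J. Gómez-Vilardebó, "Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching," *IEEE Trans. Commun.*, vol. 66, no. 10, 2018.

[8] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, no. 8, 2018.

[9] R. Panigrahy, K. Talwar, and U. Wieder, "Lower bounds on near neighbor search via metric expansion," in *Proc. IEEE FOCS*, 2010.

[10] K. G. Larsen, "Higher cell probe lower bounds for evaluating polynomials," in *Proc. IEEE FOCS*, 2012.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[13] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

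[14] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[15] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, 2015.
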